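# Service Chain Composition with Non-Uniform Failures in NFV Systems: One Less Reliable VM Separates Logit from Metropolis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bian et al. proposed two distributed schemes for service chain composition, the logit scheme MA-SCCA and its cheaper Metropolis variant MH-SCCA. When all virtual machines (VMs) fail with the same probability, the two schemes share a near-optimal stationary distribution. We determine how much of this guarantee remains when reliabilities vary by a factor $1-\delta$ and users still respond to their expected costs. Performance is the ratio of the long-run potential, including extra failure penalties, to its minimum.

Consider $N$ users, chains of at most $F$ functions, and at most $M$ instances per function. Up to terms that vanish at low temperature, the ratio is at most $3+O(\delta)$ for MA-SCCA and $O\big(NF\log M/\log(F\log M)\big)$ for MH-SCCA. We match both bounds, at every temperature, by instances in which a single VM is less reliable than the others. For MA-SCCA, the ratio $3-O(\delta)$ occurs with chains of length two and size polynomial in $1/\delta$. For MH-SCCA, the matching instances require $N\ge4$, $F\ge2$, $FN\ge\delta^{-2}$, and doubly exponentially large $M$. Instances of size polynomial in $1/\delta$ already give MH-SCCA a ratio of $\Omega(1/\delta)$.

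**Index Terms:** NFV, service chain composition, non-uniform failures, near-potential game, logit dynamics, Metropolis-Hastings, lower bounds.

## I. Introduction

In a network function virtualization (NFV) system, each user sends traffic through a chain of virtual network functions (VNFs) and picks one VM for each of them. Bian et al. [1] modeled these choices as a game with latency, congestion, and failure costs, and proved that it has a weighted potential. Their schemes MA-SCCA and MH-SCCA both sample the Gibbs distribution of this potential, so both approach its minimum as the inverse temperature $\beta$ grows. MH-SCCA needs only two cost queries per iteration, whereas MA-SCCA queries every strategy of the moving user.

These results assume that all VMs are equally reliable. A footnote of [1] suggests the model as a basis for non-uniform and dependent failures. We ask how far the guarantees extend in that direction.

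An example shows the difficulty. User $A$ needs a firewall and a load balancer, and one of the two firewalls survives 1% less often than the other. User $B$ is indifferent between $A$'s load balancer and another one. Since $A$ pays for congestion only when its whole chain is up, a load of 200 from $B$ costs $A$ 200 units with the better firewall and 198 with the other. Suppose that the better firewall is cheaper by one unit when $B$ is absent. Then it is dearer by one unit when $B$ is present. As $B$ comes and goes, $A$ switches firewalls and gains every time, so no potential exists. We show that this motion can keep many other users on poor chains.

**Table I. Worst-case ratio of the long-run potential to its minimum.** Upper bounds are for $\beta\to\infty$, and lower bounds hold for every $\beta$. The number $\Lambda$ is defined by $\Lambda^\Lambda=M^F$.

| VM failures | MA-SCCA | MH-SCCA |
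|---|---|---|
| Identical [1] | $1$ | $1$ |
| Non-uniform, $F=1$ | $\le 1/(1-\delta)$ | $\le 1/(1-\delta)$ |
| Non-uniform, any $F$ | $\le 2+(1-\delta)^{-2}$ | $\le 7N\Lambda$ |
| One VM differs, $F=2$, size $\mathrm{poly}(1/\delta)$ | $\ge 3-O(\delta)$ | $\Omega(1/\delta)$ |
| One VM differs, $N\ge4$, $F\ge2$, $FN\ge\delta^{-2}$, very large $M$ | | $\Omega(N\Lambda)$ |

Our contributions are as follows.

**The Limit of MA-SCCA:** The worst-case ratio is $3\pm O(\delta)$, so it does not return to 1 as $\delta\to0$. Every pure Nash equilibrium (NE) obeys the same upper bound. In the worst case, the scheme therefore loses its advantage over an arbitrary equilibrium.

**The Limit of MH-SCCA:** In the regime of the last row of Table I, the worst-case ratio is $\Theta(N\Lambda)$. Thus two schemes with the same stationary distribution at $\delta=0$ differ by an unbounded factor at every $\delta\in(0,1/2]$. The lower bounds hold for any acceptance rule that accepts non-worsening proposals with probability at least $1/2$.

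**The Role of Chain Length:** Both schemes remain near-optimal when every user requests one VNF. Two VNFs suffice to break the guarantee.

Section II reviews earlier work, and Section III gives the model. Sections IV and V state the upper and lower bounds, and Section VI concludes. The appendices contain all proofs.

## II. Related Works

### A. Congestion Games with Failures

D'Oro et al. [2] cast service chaining as a congestion game. Meir et al. [3] studied congestion games with failing agents, and Li et al. [4] added failing resources. We use the cost model of [1] and relax only its assumption on VM failures.

### B. Logit and Metropolis Dynamics

MA-SCCA is Blume's logit dynamics [5], which [1] derives through Markov approximation [6]. In a potential game, the logit, Metropolis, and binary log-linear [7] rules all have the Gibbs distribution as their stationary law. Jaleel and Shamma [8] compared how the first two approach it. We compare the stationary laws themselves once the potential is lost.

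Our upper bound for MA-SCCA adapts the standard drift and smoothness arguments for affine congestion games [9]–[11]. The new part of that result is the matching lower bound.

### C. Near-Potential Games

Candogan et al. [12] considered games within distance $\epsilon$ of a potential game with $n$ strategy profiles. They showed that the stochastically stable states of logit dynamics have potential within $4\epsilon(n-1)$ of the optimum. The finite-time guarantee of Maddux et al. [13] likewise needs perturbations exponentially small in the number of players. Here $n$ can be $M^{FN}$, so these bounds say little for fixed $\delta$.

The closest negative result is due to Brown et al. [14]. They showed that an arbitrarily small error in one player's payoffs can make logit dynamics select arbitrarily bad states. Their examples use freely designed payoff tables, and Theorem 2 rules out such unbounded losses for logit dynamics in service chain games. We are not aware of earlier matching bounds for these games, or of an earlier unbounded separation between the two rules under perturbation.

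The idea of turning random fluctuations into uphill motion is borrowed from ratchet models in physics [15].

## III. Problem Formulation

### A. System Model

**Users and Chains:** User $i\in\{1,\dots,N\}$ has traffic rate $\lambda_i>0$ and a chain of $F_i\le F$ distinct VNF types. Each type has at most $M$ instances, each on its own VM. A strategy $\mathbf w_i\in\mathcal W_i$ picks one instance of each type in the chain, so $|\mathcal W_i|\le W\triangleq M^F$. A state is a profile $\mathbf w=(\mathbf w_1,\dots,\mathbf w_N)$. The latency $c_i^{(L)}(\mathbf w_i)\ge0$ is the sum of the hop latencies from the user's ingress router, through the chosen VMs, to its egress router.

**Failures:** Each user survives independently with probability $\gamma_u>0$, and we write $\rho_i\triangleq\gamma_u\lambda_i$. VM failures are independent of user failures but may depend on one another. All VMs of $\mathbf w_i$ survive with probability

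$$\gamma^{F_i}\big(1-\theta(\mathbf w_i)\big),\qquad 0\le\theta(\mathbf w_i)\le\delta<1,$$

where $\gamma>0$ is the nominal reliability. The model of [1] has $\delta=0$.

We say that an instance has *one weak VM* if VMs fail independently, one VM $f$ survives with probability $(1-\delta)\gamma$, and all others survive with probability $\gamma$. Then $\theta(\mathbf w_i)=\delta$ if $f\in\mathbf w_i$, and $\theta(\mathbf w_i)=0$ otherwise.

### B. User Costs

The expected congestion that other users impose on user $i$ is

$$C_i(\mathbf w)\triangleq\sum_{k\ne i}\rho_k\,|\mathbf w_i\cap\mathbf w_k|.$$

As in [1], user $i$ pays a penalty $\Omega_i$ if it or one of its VMs fails. Otherwise it pays $\alpha c_i^{(L)}+F_i\lambda_i+C_i$, where $\alpha>0$. We assume that this service cost never exceeds $\Omega_i$.

Put $\omega_i\triangleq\Omega_i-F_i\lambda_i$. The expected cost $c_i$ then equals a constant plus $\gamma_u\gamma^{F_i}d_i$, where

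$$d_i(\mathbf w)\triangleq L_i(\mathbf w_i)+\big(1-\theta(\mathbf w_i)\big)C_i(\mathbf w),\qquad L_i\triangleq(1-\theta)\,\alpha c_i^{(L)}+\theta\,\omega_i. \tag{1}$$

From now on, *cost* means $d_i$ and *rate* means $\rho_i$. Latencies are measured after multiplication by $\alpha$.

### C. Schemes and Performance Measure

In each iteration, one user $i$ is selected uniformly at random. The schemes of [1] use the exponent $2\beta\lambda_i\gamma^{-F_i}c_i$, which equals $2\beta\rho_id_i$ up to a constant.

- **MA-SCCA:** The user picks $a\in\mathcal W_i$ with probability proportional to $\exp[-2\beta\rho_id_i(a,\mathbf w_{-i})]$.
- **MH-SCCA:** The user draws $a\in\mathcal W_i$ uniformly. It accepts $a$ with probability $\min\{1,e^{-2\beta\rho_i\Delta}\}$, where $\Delta$ is the resulting change in $d_i$.

Let $x_v\triangleq\sum_{i:v\in\mathbf w_i}\rho_i$ be the load of VM $v$, and let $Q\triangleq\sum_vx_v^2$. We measure system performance by

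$$\Phi(\mathbf w)\triangleq2\sum_i\rho_iL_i(\mathbf w_i)+Q(\mathbf w),\qquad\Phi^*\triangleq\min_{\mathbf w}\Phi(\mathbf w).$$

For $\delta=0$, this is the potential and objective of [1]. For $\delta>0$, it also counts the extra expected penalty of less reliable chains. Without that term, a sensible detour around an unreliable VM would be recorded as a loss.

Let $S\triangleq\sum_iF_i\rho_i^2$. Expanding the squares gives

$$Q=S+\sum_i\rho_iC_i,\qquad S\le\Phi^*,\qquad\Delta\Phi=2\rho_i\,\Delta(L_i+C_i)\ \text{ for a move of user } i. \tag{2}$$

We write $\mathbb E_\pi$ for expectation under a scheme's stationary distribution $\pi$. For $\delta=0$, the guarantee of [1] is $\mathbb E_\pi\Phi\le\Phi^*+\beta^{-1}FN\ln M$ for both schemes.

## IV. Performance Analysis

### A. Chains of Length One

**Theorem 1.** *If $F=1$, then both schemes satisfy*

$$\mathbb E_\pi\Phi\le\frac{\Phi^*+\beta^{-1}N\ln M}{1-\delta}.$$

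See Appendix A for the proof. With one VNF each, two users who share a VM discount their mutual congestion by the same factor. With longer chains, their factors can differ.

### B. MA-SCCA

**Theorem 2.** *Let $\kappa=1/(1-\delta)$. From any initial state $\mathbf w^0$, the state of MA-SCCA after $t$ iterations satisfies*

$$\mathbb E\,\Phi(\mathbf w^t)\le(2+\kappa^2)\,\Phi^*+\frac{\kappa FN\ln M}{\beta}+\Big(1-\frac1N\Big)^t\Phi(\mathbf w^0).$$

*Every pure NE satisfies $\Phi\le(2+\kappa^2)\Phi^*$.*

The proof is in Appendix B. It relies on the selected user examining its whole strategy set.

### C. MH-SCCA

Let $\Lambda\ge1$ solve $\Lambda^\Lambda=W$. As $W\to\infty$,

$$\Lambda=(1+o(1))\,\frac{F\ln M}{\ln(F\ln M)}.$$

**Theorem 3.** *For every $\delta<1$, MH-SCCA satisfies*

$$\mathbb E_\pi\Phi\le7N\Lambda\,\Phi^*+\frac{3N\Lambda(1+F\ln M)}{\beta}.$$

Appendix C proves this by treating the other users as an adversary who controls one user's congestion. The adversary can push the user to a higher latency one step at a time. The user falls back whenever it draws a much better strategy. Keeping it $J$ steps above its minimum requires the number of strategies to grow by a factor of about $J$ per step, which gives the condition $J^J\lesssim W$.

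## V. Lower Bounds

All instances below have one weak VM, and their latencies are distances in a tree. Each user's ingress and egress routers coincide. The constructions work for any $\alpha$, $\gamma_u$, and $\gamma$, and all implied constants are absolute.

### A. A Two-User Engine

We first formalize the example from the introduction. Let $\delta\in(0,1/2]$, and fix parameters $\tau,\rho_A\ge1$.

- User $A$ has rate $\rho_A$ and chain $X\to Y$. User $B$ has rate $\rho_B=2\tau/\delta$ and requests only $Y$. No other user requests $Y$.
- The root $O$ of the tree holds $A$'s router, the weak VM $f$ of type $X$, and a VM $y$ of type $Y$.
- One branch holds $B$'s router at distance $\rho_B$ from $O$. The only other VM of type $Y$, called $y'$, lies $\rho_B+\rho_A/2$ further along this branch.
- Let $R$ be the total rate of all users. Set $\omega_A=12R$ and $s=\delta\omega_A-\tau$. Since $R\ge\rho_B$, we have $s\ge23\tau$.
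- Every VM $v\ne f$ of type $X$ lies off $B$'s branch, at distance $(s+e_v)/2$ from $O$, for some $e_v\in[0,1]$.
- For each $i\ne A$, the penalty is so large that $\delta\omega_i$ exceeds every possible service cost of $i$ by at least 1. Such a user always gains at least 1 by leaving $f$.

We call a state *clear* if no user other than $A$ is on $f$.

**Lemma 1.** *The service cost of $A$ never exceeds $\Omega_A$. Moreover:*

1. *Replacing $y'$ by $y$ lowers $A$'s cost by at least 1.*
2. *While $A$ uses $y$, user $B$ is indifferent between $y$ and $y'$.*
3. *In a clear state, let $v\ne f$ be a VM of type $X$ carrying load $x$ from users other than $A$. Then*

$$d_A(v,y)-d_A(f,y)=\begin{cases}e_v+x+\tau&\text{if } B \text{ is on } y,\\ e_v+x-\tau&\text{if } B \text{ is on } y'.\end{cases}$$

4. *In a clear state with $A$ on $(f,y)$ and $B$ on $y$, these two users contribute $O(\delta\rho_AR+\rho_A^2+\rho_B^2)$ to $\Phi$.*

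Appendix D gives the proof. Without ever raising their costs, the two users can bring $A$ onto any VM with $e_v+x\le\tau$ and take it off again.

### B. The Limit of MA-SCCA

**Theorem 4.** *For every $\delta\in(0,1/3]$, there is an instance with one weak VM, $F=2$, and $\mathrm{poly}(1/\delta)$ users and VMs such that, for every $\beta>0$, MA-SCCA satisfies*

$$\mathbb E_\pi\Phi\ge(3-O(\delta))\,\Phi^*.$$

The instance, given in Appendix E, consists of many pairs of users. Each pair has a good equilibrium and another one with almost three times the potential. The engine disturbs pairs in the good equilibrium and leaves the others alone.

### C. The Limit of MH-SCCA

A *proposal scheme* selects a user uniformly and draws a uniform proposal from that user's strategy set. Its acceptance probability may be any function of the state and the proposal, provided that it is at least $1/2$ whenever the user's cost does not increase. MH-SCCA and binary log-linear learning are proposal schemes for every $\beta$.

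**Theorem 5.** *Let $\delta\in(0,1/2]$, $N\ge4$, $F\ge2$, and $FN\ge\delta^{-2}$. There is $M_0=\exp\exp O(F^2N^2\ln N)$ such that, for every $M\ge M_0$, some instance with parameters $N,F,M$ and one weak VM satisfies*

$$\mathbb E_\pi\Phi=\Omega(N\Lambda)\,\Phi^*$$

*for every stationary distribution $\pi$ of every proposal scheme.*

Hence Theorem 3 is tight up to a constant factor in this regime. The proof, in Appendix F, has two stages. The engine gathers half of the users into a crowd. The crowd then pushes each remaining user up a ladder of $\Theta(\Lambda)$ latency levels, spaced $\Theta(FN)$ apart.

The very large $M$ is used only to match the upper bound. The two schemes already separate at polynomial size.

**Theorem 6.** *For every $\delta\in(0,1/2]$, there is an instance with one weak VM, $F=2$, $O(\delta^{-4})$ users, and $\mathrm{poly}(1/\delta)$ VMs such that*

$$\mathbb E_\pi\Phi=\Omega(1/\delta)\,\Phi^*$$

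*for every stationary distribution $\pi$ of every proposal scheme.*

See Appendix G. By Theorem 2, MA-SCCA with large $\beta$ has ratio at most $3+O(\delta)$ on the same instance.

### D. Discussion

The lower bounds count only actual latency and congestion. Since $L_i\ge\alpha c_i^{(L)}$, they also hold for the unadjusted potential of [1]. They are worst-case results, with rates and latencies tuned to $\delta$, and they do not contradict the theorems of [1].

By (2), an operator can recover the guarantee of [1] by having users respond to $L_i+C_i$ in place of $d_i$. The users must then agree to act on a quantity other than their expected cost.

## VI. Conclusion

Once chains contain two functions, one slightly less reliable VM can raise the ratio of MA-SCCA to about 3, and small differences in reliability cannot raise it further. The ratio of MH-SCCA becomes unbounded, with exact order $N\Lambda$ in the regime of Theorem 5. Tuning $\beta$ avoids neither loss. The exact order for MH-SCCA when $M$ is polynomial in $N$ remains open.

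## Appendices

We use a standard fact about Gibbs distributions. If $p_a\propto e^{-bu_a}$ on $n$ points, then $p_a\le e^{-b(u_a-\min u)}$. Since the entropy of $p$ is at most $\ln n$, it follows that

$$\sum_ap_au_a\le\min_au_a+\frac{\ln n}{b}. \tag{3}$$

### A. Proof of Theorem 1

Define

$$\Psi\triangleq2\sum_i\rho_iL_i+S+\sum_i\rho_i\big(1-\theta(\mathbf w_i)\big)C_i.$$

Two users $i,k$ on the same VM $v$ contribute $2\rho_i\rho_k(1-\theta(v))$ to the last sum. A move of user $i$ therefore changes $\Psi$ by $2\rho_i\Delta d_i$. Hence both schemes are reversible with $\pi\propto e^{-\beta\Psi}$.

By (2), $(1-\delta)\Phi\le\Psi\le\Phi$. Applying (3) to the at most $M^N$ states gives the claim. ∎

### B. Proof of Theorem 2

Write $\bar d_i=L_i+C_i$, so that $d_i\le\bar d_i\le\kappa d_i$. Let $\mathbf o$ minimize $\Phi$. For any state $\mathbf w$, (2) gives

$$2\sum_i\rho_i\bar d_i(\mathbf w)=\Phi(\mathbf w)+Q(\mathbf w)-2S. \tag{4}$$

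The inequality $2ab\le\kappa a^2+b^2/\kappa$ gives

$$2\sum_i\rho_i\bar d_i(\mathbf o_i,\mathbf w_{-i})\le2\sum_i\rho_iL_i(\mathbf o_i)+2\sum_vx_v(\mathbf o)x_v(\mathbf w)\le\kappa\Phi^*+\frac{Q(\mathbf w)}{\kappa}. \tag{5}$$

Suppose that user $i$ is selected in state $\mathbf w$. By (3), its new value of $\bar d_i$ has expectation at most

$$\kappa\Big(\bar d_i(\mathbf o_i,\mathbf w_{-i})+\frac{\ln W}{2\beta\rho_i}\Big).$$

Multiplying by $2\rho_i$, summing over $i$, and using (2), (4), and (5), we obtain

$$N\,\mathbb E[\Delta\Phi\mid\mathbf w]\le\kappa^2\Phi^*+2S+\frac{\kappa N\ln W}{\beta}-\Phi(\mathbf w).$$

The first claim follows from $S\le\Phi^*$ and induction on $t$.

At a pure NE, $\bar d_i(\mathbf w)\le\kappa\bar d_i(\mathbf o_i,\mathbf w_{-i})$ for every $i$. Then (4) and (5) give the second claim. ∎

### C. Proof of Theorem 3

**One user.** Fix $i$ and put

$$\bar C_i=\sum_{k\ne i}\rho_k\min(F_i,F_k),\qquad b=2\beta\rho_i,\qquad h=\bar C_i+\frac{1+\ln W}{b}.$$

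In every state, $0\le d_i-L_i\le\bar C_i$. For $a\in\mathcal W_i$ and $t\ge0$, define

$$\ell(a)=L_i(a)-\min L_i,\qquad n(t)=\big|\{a':\ell(a')\le t\}\big|,\qquad\psi(a)=\int_0^{\ell(a)}\frac{dt}{n(t+h)}.$$

Note that $1\le n(t)\le W$.

Suppose that the user's current strategy is $a$, and let $z=\max\{\ell(a)-h,0\}$. Let $\Sigma$ be the sum, over all proposals $a'$, of $\psi(a')-\psi(a)$ times the acceptance probability. We split this sum according to $u=\ell(a')-\ell(a)$.

- There are at most $n(\ell(a)+h)$ proposals with $0<u\le h$. Each raises $\psi$ by at most $h/n(\ell(a)+h)$, so together they contribute at most $h$.
- A proposal with $u>h$ contributes at most $ue^{-b(u-\bar C_i)}$. This is decreasing for $u\ge h\ge1/b$, so it is at most $h/W$. These proposals contribute at most $h$ in total.
- Proposals with $-h<u\le0$ contribute at most 0.
- Proposals with $u\le-h$ are always accepted. Exchanging the sum and the integral shows that they contribute at most $-\int_0^zn(t)/n(t+h)\,dt$.

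Thus

$$\Sigma\le2h-\int_0^z\frac{n(t)}{n(t+h)}\,dt.$$

The logarithm of the integrand telescopes:

$$\int_0^z\ln\frac{n(t+h)}{n(t)}\,dt=\int_z^{z+h}\ln n(t)\,dt-\int_0^h\ln n(t)\,dt\le h\ln W=h\Lambda\ln\Lambda.$$

Applying $\xi\ge(1+\ln\Lambda+\ln\xi)/\Lambda$ to $\xi=n(t)/n(t+h)$, we get

$$\Sigma\le2h+h\ln\Lambda-\frac{1+\ln\Lambda}{\Lambda}\,z.$$

The expected one-step change of $\psi(\mathbf w_i)$ is $\Sigma/(N|\mathcal W_i|)$, so stationarity gives $\mathbb E_\pi\Sigma=0$. Hence $\mathbb E_\pi z\le2h\Lambda$, and

$$\mathbb E_\pi L_i\le\min L_i+3h\Lambda. \tag{6}$$

**All users.** We have

$$\sum_i\rho_i\bar C_i\le\sum_i\sum_{k\ne i}\frac{F_i\rho_i^2+F_k\rho_k^2}{2}=(N-1)S.$$

By (2), this implies $Q\le NS$. Also $2\sum_i\rho_i\min L_i+S\le\Phi^*$. Multiplying (6) by $2\rho_i$ and summing yields

$$\mathbb E_\pi\Phi\le\Phi^*+(6\Lambda+1)(N-1)S+\frac{3N\Lambda(1+\ln W)}{\beta}.$$

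The theorem follows from $S\le\Phi^*$ and $\Lambda\ge1$. ∎

### D. Proof of Lemma 1 and Common Tools

*Proof of Lemma 1.* The latency of $A$ is 0 on $(f,y)$ and $s+e_v$ on $(v,y)$. Using $y'$ adds $4\rho_B+\rho_A$. Each other user shares at most one VM with $A$, so $C_A\le R-\rho_A$. Since $s\le6R$, latency plus $C_A$ is at most $s+1+5R\le\omega_A$. This proves the opening claim.

Replacing $y'$ by $y$ saves latency $4\rho_B+\rho_A$ and adds congestion at most $\rho_B$. Both are scaled by $1-\theta\ge1/2$, which proves (1).

While $A$ uses $y$, both options of $B$ cost $2\rho_B+\rho_A$, which proves (2).

Let $b\in\{0,\rho_B\}$ be $B$'s load on $y$. Then $d_A(v,y)=s+e_v+x+b$ and $d_A(f,y)=s+\tau+(1-\delta)b$. Since $\delta\rho_B=2\tau$, this proves (3).

The contribution in (4) equals $2\rho_A\delta\omega_A+4\rho_B^2+\rho_A^2+(\rho_A+\rho_B)^2$. ∎

**Lemma 2.** *Let $\pi$ be stationary for a finite Markov chain, and let $\mathcal S'\subseteq\mathcal S$ be sets of states. Suppose that, from each state of $\mathcal S'$, the chain leaves $\mathcal S$ within $r$ steps with probability at least $p$. Suppose also that, from each state outside $\mathcal S$, it enters $\mathcal S$ in one step with probability at most $q$. Then $\pi(\mathcal S')\le rq/p$.*

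*Proof.* Run the stationary chain for $r$ steps. The expected numbers of exits from $\mathcal S$ and entries into $\mathcal S$ are equal. The former is at least $\pi(\mathcal S')p$, and the latter is at most $rq$. ∎

The instances for Theorems 5 and 6 have a *hub* at distance $s/2$ from $O$. Apart from $f$, type $X$ has exactly $8N$ instances, all at the hub, so $e_v=0$. The routers of all users other than $A$ and $B$ are also at the hub.

A VM of *toll* $t$ lies on its own leaf at distance $t/2$ from the hub, so using it adds $t$ to the latency. A VM is *free* for a user if no other user is on it. We use two facts about proposal schemes on these instances.

**Clear states are likely.** A user $i\ne A$ that requests $X$ enters $f$ with probability at most $1/(N(8N+1))$ per step. When it is on $f$, it leaves with probability at least $4N/(N(8N+1))$. By Lemma 2, it is on $f$ with probability at most $1/(4N)$. Hence

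$$\pi(\text{not clear})\le1/4. \tag{7}$$

**Kicks.** In a clear state, let $v$ be a hub VM of type $X$ with load at most $\tau$ from users other than $A$. Consider the following five moves:

1. $A$ switches its second VM to $y$.
2. $B$ moves to $y$.
3. $A$ moves to $(f,y)$.
4. $B$ moves to $y'$.
5. $A$ moves to $(v,y)$.

By Lemma 1, no move raises the mover's cost. We call this sequence a *kick* on $v$. Here and below, moves that change nothing are skipped.

### E. Proof of Theorem 4

**Instance.** Use the engine with $\rho_A=3$ and $\tau=1+\delta$, and let $K=\lceil\delta^{-3}\rceil$. For each $k\le K$, add a new branch at $O$ with two VMs of type $X$. The VM $a_k$ is at distance $s/2$ from $O$, and $b_k$ is $(1-\delta)/2$ further along.

Add two users who request only $X$. User $P_k$ has rate 1 and its router at $a_k$. User $P_k'$ has rate $1+2\delta$ and its router at $b_k$. Each has latency 0 at its *home* VM, latency $1-\delta$ at its partner's home, and latency at least $2s\ge46$ at a VM of another pair.

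A pair is *straight* if both users are at home, and *swapped* if each is at the other's home. Let $\mathcal Z$ be the set of states in which $A$ is on $(f,y)$ and every pair is swapped. On $\mathcal Z$ we have $\Phi\ge(6-4\delta)K$. Making all pairs straight and applying Lemma 1(4) gives $\Phi^*\le(2+O(\delta))K$.

**Leaving $\mathcal Z$.** In $\mathcal Z$, returning home raises the cost of $P_k$ by $3\delta$ and that of $P_k'$ by $\delta$. By Lemma 1(3), moving $A$ to $(a_k,y)$ raises its cost by at least $\delta$. Moving it to $(b_k,y)$ raises its cost by at least $1-2\delta\ge\delta$. Every other move out of $\mathcal Z$ raises the mover's cost by at least 1. So MA-SCCA leaves $\mathcal Z$ with probability at most $We^{-2\beta\delta}$ per step.

**Reaching $\mathcal Z$.** We show that $r=\mathrm{poly}(1/\delta)$ best responses lead from any state to $\mathcal Z$.

*Step 1.* Each user $i\ne A$ on $f$ best responds and thereby leaves $f$. Then $A$ best responds and so uses $y$. Next, $B$ moves to $y$ and $A$ moves to $(f,y)$. Both moves are best responses by Lemma 1.

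*Step 2.* While some user is on a VM of another pair, choose such a user whose VM $v$ has the largest load. Its home has load at most $\max\{x_v,2\}$, and its current congestion is at least $\max\{x_v-2,0\}$. Going home would save at least 46 in latency and add at most 2 in congestion. Let this user best respond. The move does not involve $f$, so by (2) it lowers $\Phi$ by at least 1. Since $\Phi\le\mathrm{poly}(1/\delta)$, this step ends after polynomially many moves.

*Step 3.* Whenever the two users of a pair share a VM, the one at home moves to its partner's home. This is a best response, because its cost falls from at least 1 to $1-\delta$. Every pair is now straight or swapped.

*Step 4.* Take the straight pairs $k$ one at a time.

- $B$ moves to $y'$, and $A$ moves to $(a_k,y)$. The latter is a best response, since the difference in Lemma 1(3) is $-\delta$ at the VM $a_j$ of each straight pair and positive elsewhere.
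- $P_k$ now has cost 3, and it best responds by moving to $b_k$ at cost $2+\delta$.
- $B$ moves to $y$, $A$ returns to $(f,y)$, and $P_k'$ moves to $a_k$ as in Step 3.

The pair is now swapped, and no other pair has moved.

Each prescribed best response has probability at least $1/(NW)$. Lemma 2, with $\mathcal S'=\mathcal S=\mathcal Z^c$, gives

$$\pi(\mathcal Z^c)\le r(NW)^r\,We^{-2\beta\delta}.$$

This is at most $\delta$ for all $\beta\ge\beta_0$, for some $\beta_0=\mathrm{poly}(1/\delta)$ with $\beta_0\ge1/\delta$. For such $\beta$, we have $\mathbb E_\pi\Phi\ge(6-O(\delta))K$.

**Small $\beta$.** Let $\nu=1/(2\beta_0)$. Keep all the parameters above, and add $\lceil12K/\nu\rceil$ users of rate $\nu$. Each requests its own new VNF type, which has two instances, of latencies 0 and 1.

The new users interact with nobody. The original users therefore follow a lazy version of their previous chain and keep their stationary distribution. The minimum $\Phi^*$ grows by at most $12K\nu+\nu^2=O(\delta K)$.

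For $\beta\le\beta_0$, each new user has latency 1 with probability $1/(1+e^{2\beta\nu})\ge1/4$. These users then contribute at least $6K$ to $\mathbb E_\pi\Phi$. The claimed ratio thus holds for every $\beta>0$. ∎

### F. Proof of Theorem 5

**Instance.** Use the engine with $\rho_A=\tau=1$ and the hub of Appendix D. Put

$$G=\lfloor F/2\rfloor,\qquad K=\lfloor(N-2)/2\rfloor,\qquad H=GN.$$

The integers $J\ge1$ and $\Gamma\ge2G$ are chosen below. Besides $Y$, there are three groups of VNF types.

- Each *shared* type $X_1=X,X_2,\dots,X_G$ has $8N$ instances at the hub.
- Type $Z_0$ has $N$ instances of toll $t$, for each $t=0,\dots,H$.
- Each of $Z_1,\dots,Z_G$ has $N\Gamma^t$ instances of toll $tGK$, for each $t=0,\dots,J$.

There are $K$ *pushers* with chain $X_1,\dots,X_G,Z_0$. The remaining $N-2-K\ge K$ users are *climbers*, with chain $X_1,\dots,X_G,Z_1,\dots,Z_G$. Pushers and climbers have rate 1. For any user, each shared type has a free hub VM and each toll class has a free VM.

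Placing all pushers and climbers on disjoint zero-latency strategies and using Lemma 1(4) gives

$$\Phi^*=O(FN+\delta^{-2})=O(FN). \tag{8}$$

Users $A$ and $B$ and the pushers each have at most $W_0\triangleq(9N)^GN(H+1)$ strategies. This bound does not depend on $J$ or $\Gamma$.

**Gathering the pushers.** Fix a climber $V$ and a clear state. Treat the pushers one after another as follows.

1. The pusher moves to free hub VMs and a free VM of toll 0. Its cost becomes 0.
2. For $t=0,\dots,H-1$, apply a kick on the pusher's VM of type $X$. This is allowed because that VM has load $1=\tau$. The pusher's cost rises from $t$ to $t+1$. The pusher then moves to free hub VMs and a free VM of toll $t+1$, at unchanged cost.
3. The pusher, whose cost is now $H=GN$, moves to the $G$ shared VMs of $V$ and a free VM of toll 0. All users of shared types have rate 1, so its new cost is at most $GN$.

The whole sequence has at most $r\triangleq K(6H+2)$ moves, and none raises the mover's cost. The chain follows it with probability at least

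$$p\triangleq(2NW_0)^{-r}.$$

At its end, $V$ has not moved and $C_V\ge GK$.

**Counting levels.** Say that $V$ is at *level* $j\in\{0,\dots,GJ\}$ if its tolls sum to $jGK$. The number of ways to choose its toll VMs at level $j$ is $m_j=N^G\Gamma^j\sigma_j$, where $\sigma_j$ counts the vectors in $\{0,\dots,J\}^G$ with sum $j$.

For $j<GJ$, incrementing the first coordinate that is below $J$ maps these vectors to vectors with sum $j+1$. The map is at most $G$-to-one. Hence $m_j\le(G/\Gamma)m_{j+1}$, and since $\Gamma\ge2G$,

$$m_0+\dots+m_j\le\frac{2G}{\Gamma}\,m_{j+1}. \tag{9}$$

Let $D=\sum_jm_j$.

**Low levels are unlikely.** Fix $j<GJ$. Let $\mathcal S_j$ be the set of states in which $V$ has level at most $j$. Let $\mathcal S_j'$ be the set of clear states in which its level is exactly $j$.

To enter $\mathcal S_j$, user $V$ must be selected and must propose a level of at most $j$. By (9), this has probability at most $2Gm_{j+1}/(\Gamma ND)$.

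Now start in $\mathcal S_j'$ and gather the pushers. Then $d_V\ge(j+1)GK$. Any strategy of level $j+1$ that uses only free VMs and avoids $f$ costs exactly $(j+1)GK$, so it is accepted with probability at least $1/2$. At least a $1/N$ fraction of every toll class is free, so there are at least $N^{-G}m_{j+1}$ such strategies. Since $|\mathcal W_V|\le(9N)^GD$, the chain leaves $\mathcal S_j$ within $r+1$ steps with probability at least

$$\frac{p\,m_{j+1}}{2NW_0^2D}.$$

Lemma 2 gives

$$\pi(\mathcal S_j')\le\frac{4(r+1)GW_0^2}{p\,\Gamma}.$$

Set $\Gamma_0=8(r+1)G^2W_0^2/p$ and $\Gamma=\Gamma_0J$. Then $\pi(\mathcal S_j')\le1/(2GJ)$.

Summing over $j<GJ$ and using (7), we find that $V$ is at level $GJ$ with probability at least $1/4$. Its latency is then at least $G^2KJ$. This holds for every climber, so

$$\mathbb E_\pi\Phi\ge\tfrac12G^2K^2J.$$

Since $G\ge F/3$ and $K\ge N/5$, (8) gives $\mathbb E_\pi\Phi=\Omega(FNJ)\,\Phi^*$.

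**Choosing $J$.** We have $\ln\Gamma_0=O(F^2N^2\ln N)$. Define $M_0$ by $\ln\ln M_0=2\ln\Gamma_0$. For $M\ge M_0$, take

$$J=\Big\lfloor\frac{\ln M}{2\ln\ln M}\Big\rfloor\ge1.$$

Every type has at most $2N\Gamma^J$ instances, and

$$\ln(2N\Gamma^J)\le\tfrac14\ln M+J\cdot\tfrac32\ln\ln M\le\ln M.$$

So the instance respects the bound $M$.

Finally, $\ln W=\Lambda\ln\Lambda$ implies $\ln\ln W\le2\ln\Lambda$. Therefore

$$\Lambda\le\frac{2\ln W}{\ln\ln W}\le\frac{2F\ln M}{\ln\ln M}=O(FJ),$$

and the ratio is $\Omega(N\Lambda)$. ∎

### G. Proof of Theorem 6

**Instance.** Use the engine with $\rho_A=\tau=1/\delta$ and the hub of Appendix D. There are $K=\lceil\delta^{-4}\rceil$ climbers of rate 1 with chain $X\to Z$, so $N=K+2$. Put $p=(6N)^{-10}$ and $\Gamma=96/p$. Type $Z$ has $K$ instances of toll 0 and $K\Gamma$ instances of toll $\tau$.

Here $\rho_B=2\delta^{-2}$ and $R=O(K)$. Giving the climbers disjoint zero-latency strategies and using Lemma 1(4) shows that $\Phi^*=O(K)$.

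**One climber.** Fix a climber $V$, and let $v(V)$ be its VM of type $X$. Let $\mathcal S$ be the set of states in which $V$ has toll 0. Let $\mathcal S'\subseteq\mathcal S$ consist of the clear states with at most $\tau$ climbers on $v(V)$.

The chain enters $\mathcal S$ with probability at most $1/(N\Gamma)$ per step.

From $\mathcal S'$, a kick on $v(V)$ is possible. Since $|\mathcal W_A|\le18N$, each of its moves has probability at least $1/(36N^2)$, so the kick occurs with probability at least $p$. Afterwards $d_V\ge\rho_A=\tau$. A free hub VM together with a free VM of toll $\tau$ costs exactly $\tau$. The next step therefore moves $V$ to toll $\tau$ with probability at least

$$\frac1{2N}\cdot\frac{7N}{8N+1}\cdot\frac{\Gamma-1}{\Gamma+1}\ge\frac1{4N}.$$

Lemma 2 with $r=6$ gives $\pi(\mathcal S')\le24/(p\Gamma)=1/4$. Together with (7), this shows that, with probability at least $1/2$, either $V$ has latency at least $\tau$ or $x_{v(V)}>\tau$.

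**All climbers.** The climbers have rate 1, so $Q\ge\sum_Vx_{v(V)}$. Hence

$$\mathbb E_\pi\Phi\ge\sum_V\mathbb E_\pi\big[L_V+x_{v(V)}\big]\ge\frac{K\tau}{2}=\Omega(1/\delta)\,\Phi^*.\qquad∎$$
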